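# Low rank matrix recovery from few mutually unbiased bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Complete sets of mutually unbiased bases are the standard counter-example to low rank matrix recovery from 2-designs: a vector taken from one basis looks maximally mixed in all the others. We show that this failure is confined to a neighborhood of the basis vectors. Let $X$ be a positive semidefinite $n\times n$ matrix of rank $r$ whose range has squared overlap at most $1/2-\delta$ with every vector of a complete set. Then $C_\delta\sqrt{rn}\log n$ randomly chosen bases recover $X$ from noiseless data by nuclear norm minimization, with high probability. Moreover, any $c_\delta\sqrt{n/r}$ bases may be left out, and the remaining ones recover all such matrices simultaneously. Both statements hold for indefinite matrices with overlap at most $1/4$. The threshold $1/2$ cannot be raised. For $n=q^d$ and $r=q^{d-2}$, with $q\ge4$ a prime power and $d\geq 2$, both rates are optimal up to constants, the first one at failure probability $1/n$.

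**Index Terms**—Low rank matrix recovery, mutually unbiased bases, spherical designs, quantum state tomography

## I. INTRODUCTION

### A. Recovery from orthonormal basis measurements

Let $H^n$ be the space of hermitian $n\times n$ matrices, $n\ge2$. Measuring $X\in H^n$ in an orthonormal basis $B$ of $\mathbb C^n$ means recording the $n$ numbers $\langle b,Xb\rangle$, $b\in B$. Their sum is the trace of $X$. If $X$ has low rank and $\Omega$ is the set of all measured vectors, one attempts to reconstruct $X$ by nuclear norm minimization [1], [2]:

$$
\min_{Z\in H^n}\|Z\|_*\quad\text{subject to}\quad \operatorname{tr}Z=\operatorname{tr}X,\qquad \langle b,Zb\rangle=\langle b,Xb\rangle\quad(b\in\Omega).\tag{1}
$$

We say that $X$ is *recovered* if it is the unique minimizer.

Kueng [3] proposed drawing the bases from a *$t$-design with basis structure*. This is a finite union of orthonormal bases whose vectors match the moments of the uniform distribution on the complex sphere up to order $2t$. For $t\ge3$ he announced a recovery guarantee in which the number of bases grows with the dimension like $n^{2/t}\log^2n$. Related guarantees for independently sampled design vectors were established in [4], and nearly optimal ones in [5] for $t=4$ and in [6] for $t=3$.

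### B. Mutually unbiased bases

Two orthonormal bases $B,B'$ are *unbiased* if $|\langle b,b'\rangle|^2=1/n$ for all $b\in B$ and $b'\in B'$. A *complete set* is a union $\Lambda=B_1\cup\dots\cup B_{n+1}$ of $n+1$ pairwise unbiased bases. Complete sets exist in prime power dimensions [7], [8] and are 2-designs with basis structure [9].

They are also the reason for the restriction $t\ge3$ above. Two vectors of $B_1$ produce the same data in $B_2,\dots,B_{n+1}$, so a constant fraction of all bases must be sampled before the two are likely to be told apart. This observation is the converse bound of [4, Theorem 2]. It is invoked in [3] to rule out $t=2$, and it makes mutually unbiased bases the "non-example" for tomography from few bases in [10, Appendix B.3].

## II. RECOVERY FROM FEW MUTUALLY UNBIASED BASES

The counter-example involves only finitely many signals, namely the vectors of the design itself. This suggests the following question:

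*How far from the vectors of a complete set must a low rank matrix be, so that a vanishing fraction of the bases is guaranteed to recover it? And how many bases are then needed?*

We measure proximity to $\Lambda$ as follows.

**Definition 1** (Admissible matrices). Let $X\in H^n$ be nonzero and let $P$ be the orthogonal projector onto its range. The *overlap* of $X$ with $\Lambda$ is
$$\mu(X)=\max_{b\in\Lambda}\|Pb\|^2 .$$
For $0<\delta\le1/4$, we call $X$ *$\delta$-admissible* if it is positive semidefinite with $\mu(X)\le1/2-\delta$, or if $\mu(X)\le1/4$.

For positive semidefinite matrices, this asks only that the angle between the range and each design vector exceed $45^\circ$ by a fixed margin.

**Theorem 2** (Few random bases). *For every $0<\delta\le1/4$ there is a constant $C_\delta$ with the following property. Let $\Lambda$ be any complete set in $\mathbb C^n$, let $X$ be a fixed $\delta$-admissible matrix of rank $r$, and let $\omega>0$. If*
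$$L\ge C_\delta\sqrt{rn}\,(\log n+\omega)\tag{2}$$
*bases are drawn independently and uniformly from $\Lambda$, then (1) recovers $X$ with probability at least $1-e^{-\omega}$. The same holds if the trace is known and $Ln$ individual vectors are drawn independently and uniformly from $\Lambda$.*

There is a deterministic counterpart, which holds for all admissible matrices at once.

**Theorem 3** (Arbitrary missing bases). *For every $0<\delta\le1/4$ there is a constant $c_\delta>0$ with the following property. If at most $c_\delta\sqrt{n/r}$ bases are removed from a complete set in $\mathbb C^n$ and the others are measured, then (1) recovers every $\delta$-admissible matrix of rank at most $r$.*

The next statement limits possible improvements of both theorems.

**Theorem 4** (Converse bounds).

*(a) Let $\Lambda$ be any complete set in dimension $n\ge4$ and let $1/2<\mu\le1$. There are two distinct rank-one projectors of overlap $\mu$ that give identical data in all bases but one.*

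*(b) Let $q\ge4$ be a prime power, $d\ge2$, $n=q^d$ and $r=q^{d-2}$. For the standard complete set in $\mathbb C^n$, there are two mutually orthogonal rank-$r$ projectors of overlap at most $1/q$ that give identical data in all but at most $\sqrt{n/r}+1$ bases. They give identical data in $L$ independent uniformly random bases with probability at least $\exp(-3L/\sqrt{rn})$.*

For the parameters in (b), any reconstruction method that fails on each admissible matrix with probability at most $e^{-\omega}$ needs $L\ge\sqrt{rn}\,(\omega-\log2)/3$. Hence (2) is optimal there, up to the constant, for all $\omega\ge\log n$. The case $d=2$ concerns rank one. In those dimensions, the worst-case number of bases needed for failure probability $1/n$ has order $\sqrt n\log n$ at any fixed overlap bound below $1/2$. Above $1/2$ it is at least of order $n$.

It is notable that a *constant* overlap suffices. Guarantees of matrix completion type [2], [11] grow at least linearly in a normalized coherence, whose analogue here is $n\mu(X)/r$, and they are vacuous when $\mu(X)$ is a constant. The last sentence of Theorem 2 also shows that the quadratic lower bound of [4] disappears on admissible signals: $O(n^{3/2}\log n)$ vectors suffice for rank one. Coded diffraction patterns are 2-designs with better rates [4, Section 1.2], but their analysis uses the randomness of the masks. We use nothing beyond unbiasedness.

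The closest earlier result is due to Saunderson, Chandrasekaran, Parrilo and Willsky [12, Theorem 4.2]. They showed, in the real case, that trace minimization recovers a positive semidefinite matrix from its off-diagonal entries if its range has squared overlap below $1/2$ with each coordinate vector. They also showed that $1/2$ is sharp. In our setting this corresponds to *one* missing basis. Theorem 2 shows that the same threshold survives when, for $r\ll n/\log^2n$, almost all bases are missing. Lemma 7 and Theorem 4(a) adapt their certificate and their example.

We do not treat noise, we have not optimized the constants, and we do not claim that $1/4$ is the best threshold for indefinite matrices. The examples in Theorem 4(b) rely on subfields, so a smaller rate than (2) may hold in prime dimensions. We leave this open.

## III. APPLICATION: QUANTUM STATE TOMOGRAPHY

A quantum state is a positive semidefinite $\rho\in H^n$ of unit trace, and the numbers $\langle b,\rho b\rangle$, $b\in B$, are the outcome probabilities of one measurement setting. All states have nuclear norm one. If (1) recovers $\rho$, then no other state can therefore satisfy its constraints.

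**Corollary 5** (Tomography from few unbiased settings). *Let $0<\delta\le1/4$ and let $\rho$ be a fixed state of rank $r$ with $\mu(\rho)\le1/2-\delta$. Draw $L$ bases as in Theorem 2. With probability at least $1-e^{-\omega}$, no other state, of any rank, has the same outcome probabilities in these bases.*

A pure state is excluded only if it has fidelity above $1/2-\delta$ with one of the $n(n+1)$ design vectors. These states form an explicit set of uniform measure at most $n(n+1)(1/2+\delta)^{n-1}$. Every other pure state, however structured, is determined with high probability by $O(\sqrt n\log n)$ of the $n+1$ settings.

## IV. PROOFS

We construct a dual certificate by the golfing scheme of Gross [2]. In each round, the coefficients $\langle b,Fb\rangle$ of the current residual $F$ are divided by size.

- The largest are cancelled by a matrix supported on the kernel of $X$. This is where the threshold $1/2$ enters.
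- Those of intermediate size belong to a nearly orthonormal set of vectors and need not be measured.
- The rest have size $O(\sqrt{r/n})$ and can be sampled at a rate of the same order.

In the last two steps, eigenvalues that are too large are clipped and the excess is passed to the next round, in the spirit of the iterated truncation in [13].

### A. Notation and elementary facts

We write $\|\cdot\|_2$ and $\|\cdot\|_\infty$ for the Frobenius and operator norms, and
$$Z(b)=\langle b,Zb\rangle,\qquad \|Z\|_\Lambda=\max_{b\in\Lambda}|Z(b)|\le\|Z\|_\infty,\qquad Z^\circ=Z-\tfrac{\operatorname{tr}Z}{n}I .$$
If $D$ and $D'$ are diagonal in two different bases of $\Lambda$, unbiasedness gives
$$\operatorname{tr}(DD')=\operatorname{tr}(D)\operatorname{tr}(D')/n.\tag{3}$$
The $n+1$ spaces of traceless diagonal matrices are thus mutually orthogonal, and their dimensions add up to $n^2-1$. Consequently
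$$Z^\circ=\sum_{b\in\Lambda}Z^\circ(b)\,bb^*,\qquad \sum_{b\in\Lambda}Z^\circ(b)^2=\|Z^\circ\|_2^2\le\|Z\|_2^2.\tag{4}$$
Since $|Z(b)-Z^\circ(b)|\le\|Z\|_2/\sqrt n$, it follows that
$$\#\{b\in\Lambda:|Z(b)|>s\}\le 4\|Z\|_2^2/s^2\qquad\text{whenever } s\ge2\|Z\|_2/\sqrt n.\tag{5}$$

Until Section IV-E, fix a $\delta$-admissible $X$ of rank $r$. Let $P$ project onto its range, and put
$$Q=I-P,\qquad E=\operatorname{sgn}(X),\qquad \tau_b=P(b).$$
Then $|E(b)|\le\tau_b\le1/2-\delta$. Residuals will be measured in the norm
$$\nu(F)=\max\{\|F\|_2/\sqrt r,\ \|F\|_\Lambda\}.$$
Note that $\nu(E)\le1$. The following constants depend only on $\delta$:
$$\alpha=1-2\delta^2,\quad \varepsilon=\frac{\delta^3}{60},\quad s=\frac{\varepsilon\delta}{16},\quad K=1+\frac{6}{\delta s},\quad c_\delta=\frac{\varepsilon^2}{12K^2}.$$

Suppose first that $\sqrt{r/n}>c_\delta$. Then no basis is removed in Theorem 3. In either sampling model of Theorem 2, some vector of $\Lambda$ is missed with probability at most $n(n+1)e^{-L/(n+1)}$, which is below $e^{-\omega}$ if $C_\delta$ is large. Complete data determine $X$ by (4). We may therefore assume
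$$\sqrt{r/n}\le c_\delta.\tag{6}$$
In particular, $2\sqrt{r/n}\le s$, $\ 8r/n\le s^3$ and $K\sqrt{r/n}\le\varepsilon$.

### B. Removing large coefficients

The first lemma is a one-sided variant of symmetric orthogonalization [14]. It applies even to linearly dependent sets.

**Lemma 6.** *Let $\Gamma\subset\Lambda$ and $\eta=\sqrt{|\Gamma|/n}$. There are vectors $u_b\in\mathbb C^n$, $b\in\Gamma$, such that*

1. *$\sum_{b\in\Gamma}u_bu_b^*\preceq I$, and $\|u_b-b\|\le\eta$ for all $b\in\Gamma$;*
2. *$\sum_{b\in\Gamma}|\langle u_b,b'\rangle|^2\le\eta^2$ for all $b'\in\Lambda\setminus\Gamma$;*
3. *$\big\|\sum_{b\in\Gamma}m_b(bb^*-u_bu_b^*)\big\|_2\le3\eta\|m\|_{\ell_2}$ for all $m\in\mathbb R^\Gamma$.*

*Proof.* Let $V$ have the columns $b\in\Gamma$ and let $G=V^*V$. The diagonal entries of $G$ equal one and the others have modulus at most $n^{-1/2}$. Hence $\|(G-I)e_b\|\le\eta$.

Put $f(x)=\min\{1,x^{-1/2}\}$, with $f(0)=1$, and let $u_b$ be the columns of $U=Vf(G)$. Then $U^*U\preceq I$. The difference $\Delta=V-U$ satisfies $\Delta^*\Delta=g(G)^2$, where $g(x)=(\sqrt x-1)_+$. Both $g(x)$ and $g(x)^2$ are at most $|x-1|$, so
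$$\|\Delta e_b\|\le\eta,\qquad\|\Delta^*\Delta e_b\|\le\eta .$$
This proves the first claim. The second follows from $\|U^*b'\|\le\|V^*b'\|\le\eta$.

For the third, let $D=\operatorname{diag}(m)$ and write
$$VDV^*-UDU^*=\Delta DU^*+UD\Delta^*+\Delta D\Delta^*.$$
The first two terms each have Frobenius norm at most $\|\Delta D\|_2\le\eta\|m\|_{\ell_2}$. For the last one,
$$\|\Delta D\Delta^*\|_2^2=\sum_{b,b'}m_bm_{b'}|(\Delta^*\Delta)_{bb'}|^2\le\sum_bm_b^2\,\|\Delta^*\Delta e_b\|^2\le\eta^2\|m\|_{\ell_2}^2.\qquad\blacksquare$$

**Lemma 7.** *For every $F\in H^n$ with $\nu(F)\le1$ there is a hermitian $A=QAQ$ such that*
$$\|A\|_\infty\le2/\delta,\qquad\|F-A\|_\Lambda\le\varepsilon,\qquad\|F-A\|_2\le K\sqrt r .$$
*For $F=E$ we have in addition $A\succeq-\alpha I$ if $X$ is positive semidefinite, and $\|A\|_\infty\le\alpha$ otherwise.*

*Proof.* Let $\Gamma=\{b:|F(b)|>s\text{ or }\tau_b>s\}$. If $\Gamma$ is empty, take $A=0$. By (5), $|\Gamma|\le8r/s^2$, so Lemma 6 applies with $\eta\le\sqrt s\le\delta^2/4$. We look for $A$ in the form
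$$A=Q\Big(\sum_{b\in\Gamma}a_bu_bu_b^*\Big)Q .$$
For $b\in\Gamma$ we have $A(b)=\sum_{b'\in\Gamma}M_{bb'}a_{b'}$, where $M_{bb'}=|\langle Qb,u_{b'}\rangle|^2$. Put $w_b=M_{bb}$ and $o_b=\sum_{b'\ne b}M_{bb'}$. Part 1 of Lemma 6 gives $|\langle Qb,u_b\rangle|\ge1-\tau_b-\eta$ and $w_b+o_b\le\|Qb\|^2=1-\tau_b$. Therefore
$$w_b\ge(1-\tau_b)^2-2\eta,\qquad o_b\le\tau_b(1-\tau_b)+2\eta,\tag{7}$$
and
$$w_b-o_b\ge(1-\tau_b)(1-2\tau_b)-\delta^2\ge\delta/2.\tag{8}$$

The map on $\mathbb R^\Gamma$ given by
$$\Phi(a)_b=\frac1{w_b}\Big(F(b)-\sum_{b'\ne b}M_{bb'}a_{b'}\Big)$$
is thus a contraction in the maximum norm. Let $a$ be its fixed point, so that $A(b)=F(b)$ on $\Gamma$. For $\beta_1,\beta_2\ge0$, the box $[-\beta_1,\beta_2]^\Gamma$ is invariant under $\Phi$ whenever
$$\beta_2o_b-\beta_1w_b\le F(b)\le\beta_2w_b-\beta_1o_b\qquad(b\in\Gamma).\tag{9}$$
Any such box contains $a$, and then $-\beta_1I\preceq A\preceq\beta_2I$. By (8), the choice $\beta_1=\beta_2=2/\delta$ always works.

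Now let $F=E$. If $X$ is not positive semidefinite, then $|E(b)|\le\tau_b\le1/4$ and (8) gives $w_b-o_b\ge5/16$. As $\alpha\ge7/8$, condition (9) holds with $\beta_1=\beta_2=\alpha$. If $X$ is positive semidefinite, then $E(b)=\tau_b$, and (9) holds with $\beta_1=\alpha$ and $\beta_2=3$. Indeed, (7) and $w_b\le1$ yield
$$
\begin{aligned}
\tau_b+\alpha w_b-3o_b&\ge(1-2\tau_b)^2-2\delta^2-8\eta\ge0,\\
3w_b-\alpha o_b-\tau_b&\ge(1-2\tau_b)(3-2\tau_b)-8\eta\ge0 .
\end{aligned}
$$

It remains to bound $F-A$. For $b\notin\Gamma$, parts 1 and 2 of Lemma 6 give
$$\|U^*Qb\|\le\|U^*b\|+\|Pb\|\le2\sqrt s.$$
Hence $|F(b)-A(b)|\le s+8s/\delta\le\varepsilon$. Finally,
$$\|A\|_2\le\|a\|_{\ell_2}\le\frac2\delta\sqrt{|\Gamma|}\le(K-1)\sqrt r.\qquad\blacksquare$$

### C. Sampling the remaining coefficients

For $\Omega\subset\Lambda$, let $\mathcal S(\Omega)$ be the real span of $I$ and the projectors $bb^*$, $b\in\Omega$. Put
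$$\theta=\frac{K^2}{\varepsilon}\sqrt{\frac rn},\qquad\kappa=\frac{6\theta}{\varepsilon}.$$
By (6), $\kappa\le1/2$. We call a random set $\Omega\subset\Lambda$ a *batch* if it contains each $b\in\Lambda$ with probability $\kappa$, and the sets $\Omega\cap B_1,\dots,\Omega\cap B_{n+1}$ are independent. Any dependence within a basis is allowed.

**Lemma 8.** *Fix $F\in H^n$ with $\|F\|_\Lambda\le\varepsilon$ and $\|F\|_2\le K\sqrt r$. If $\Omega$ is a batch, then with probability at least $3/4$ there are $Y\in\mathcal S(\Omega)$ and a hermitian $A'=QA'Q$ such that*
$$\|A'\|_\infty\le3\varepsilon,\qquad\nu(F-Y-A')\le9\varepsilon .$$
*The same conclusion holds with certainty if $\Omega$ consists of all but at most $\varepsilon/\theta$ of the bases.*

*Proof.* Let $m_b=F^\circ(b)$. Then $|m_b|\le2\varepsilon$ and $\sum_bm_b^2\le K^2r$.

*Step 1: intermediate coefficients.* Let
$$\Gamma=\{b:|m_b|>\theta\},\qquad N=\sum_{b\in\Gamma}m_b\,bb^* .$$
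We have $|\Gamma|\le K^2r/\theta^2=n\varepsilon^2/K^2$. Lemma 6 splits $N=N_1+N_2$, where $N_1=\sum_{b\in\Gamma}m_bu_bu_b^*$ and
$$\|N_1\|_\infty\le2\varepsilon,\qquad\|N_2\|_2\le3\varepsilon\sqrt r.\tag{10}$$
Moreover, unbiasedness and the Cauchy–Schwarz inequality give
$$\|N\|_\Lambda\le2\varepsilon+\frac1n\sum_{b\in\Gamma}|m_b|\le3\varepsilon.\tag{11}$$

*Step 2: small coefficients.* We claim that, with the stated probability, $F=Y+N+W$ with $Y\in\mathcal S(\Omega)$ and
$$W=W'+W'',\qquad\|W\|_\Lambda\le\varepsilon,\quad\|W'\|_\infty\le\varepsilon,\quad\|W''\|_2\le\varepsilon\sqrt r.\tag{12}$$
In the deterministic case, take $W=W'=\sum_{b\notin\Gamma\cup\Omega}m_b\,bb^*$. Then $F-N-W\in\mathcal S(\Omega)$ by (4), and each missing basis contributes at most $\theta$ to $\|W\|_\infty$.

For a batch, take $W=\sum_lW_l$ with
$$W_l=\Big(\sum_{b\in B_l\setminus\Gamma}\big(1-\kappa^{-1}\mathbf 1_{b\in\Omega}\big)\,m_b\,bb^*\Big)^{\!\circ}.$$
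Again $Y=F-N-W$ lies in $\mathcal S(\Omega)$. The matrices $W_l$ are independent and have mean zero. Each is traceless and diagonal in its own basis, and
$$\|W_l\|_\infty\le2\theta/\kappa\le\varepsilon,\qquad \mathbb E\|W\|_2^2=\sum_l\mathbb E\|W_l\|_2^2\le v:=K^2r/\kappa .$$
By (3), $W(b)=W_l(b)$ for $b\in B_l$. This proves $\|W\|_\Lambda\le\varepsilon$.

Write $W^2=S_1+S_2$, where
$$S_1=\sum_lW_l^2=\sum_{b\in\Lambda}W(b)^2\,bb^*,\qquad S_2=\sum_{l<l'}(W_lW_{l'}+W_{l'}W_l).$$
Distinct summands of $S_2$ are orthogonal in expectation, because some index occurs in only one of them. By (3),
$$\|W_lW_{l'}\|_2^2=\operatorname{tr}(W_l^2W_{l'}^2)=\|W_l\|_2^2\,\|W_{l'}\|_2^2/n.$$
Hence $\mathbb E\|S_2\|_2^2\le2v^2/n$.

For a hermitian matrix $M$, the norm $\|M_+\|_2$ of its positive part is its Frobenius distance to the negative semidefinite cone. It is therefore a 1-Lipschitz function of $M$. The matrix $S_1$ has the same nonzero eigenvalues as the Gram matrix of the vectors $W(b)\,b$, $b\in\Lambda$. The diagonal entries of this Gram matrix are at most $\varepsilon^2$. Its off-diagonal part has Frobenius norm at most $n^{-1/2}\sum_bW(b)^2=n^{-1/2}\|W\|_2^2$. It follows that
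$$\|(S_1-\varepsilon^2I)_+\|_2\le n^{-1/2}\|W\|_2^2 .$$
Adding $S_2$ and taking expectations, we obtain
$$\mathbb E\|(W^2-\varepsilon^2I)_+\|_2\le\frac{3v}{\sqrt n}=\frac{\varepsilon^2\sqrt r}{2}.$$
By Markov's inequality, this norm is at most $2\varepsilon^2\sqrt r$ with probability at least $3/4$. Obtain $W'$ by clipping the eigenvalues of $W$ to $[-\varepsilon,\varepsilon]$, and put $W''=W-W'$. Since $(|x|-\varepsilon)_+\le(x^2-\varepsilon^2)_+/(2\varepsilon)$, claim (12) follows.

*Step 3: conclusion.* Let $O=N_1+W'$ and $A'=QOQ$, so that $\|A'\|_\infty\le\|O\|_\infty\le3\varepsilon$. The residual is
$$F-Y-A'=N+W-A'=N_2+W''+(O-QOQ).$$
By (11) and (12), the middle expression has $\Lambda$-norm at most $7\varepsilon$. Furthermore,
$$\|O-QOQ\|_2^2=\|PO\|_2^2+\|QOP\|_2^2\le2r\|O\|_\infty^2.$$
By (10) and (12), the residual thus has Frobenius norm at most $(4+3\sqrt2)\varepsilon\sqrt r\le9\varepsilon\sqrt r$. ∎

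### D. Proofs of Theorems 2 and 3

*The iteration.* Start from a matrix $F_0=F$ with $\nu(F)\le1$. Given $F_j$ with $\nu(F_j)\le(9\varepsilon)^j$, apply Lemma 7 to $(9\varepsilon)^{-j}F_j$, and then Lemma 8 to the resulting difference. If the conclusion of Lemma 8 holds, call the round *successful*. After rescaling, it yields
$$F_j=Y_j+A_j+A_j'+F_{j+1},$$
where
$$\|A_j\|_\infty\le\tfrac2\delta(9\varepsilon)^j,\qquad\|A_j'\|_\infty\le3\varepsilon(9\varepsilon)^j,\qquad\nu(F_{j+1})\le(9\varepsilon)^{j+1}.$$
After an unsuccessful round we keep $F_j$ and try again with a fresh batch.

Let $\Omega$ now denote the set of all measured vectors. After $J=1+\lceil\log n\rceil$ successful rounds we have
$$F=Y+A_0+\widetilde A+F_J.\tag{13}$$
Here $Y\in\mathcal S(\Omega)$, the matrix $A_0$ is the one that Lemma 7 assigns to $F$, and $\widetilde A=Q\widetilde AQ$ collects the other corrections. Since $9\varepsilon\le\delta^3/6\le1/384$,
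$$\|\widetilde A\|_\infty\le3\varepsilon+\frac3\delta\sum_{j\ge1}(9\varepsilon)^j\le\delta^2,\qquad\|F_J\|_2\le(9\varepsilon)^J\sqrt r\le\gamma:=\frac{\delta^3}{8n}.$$

*Uniqueness.* Let $\mathcal F$ consist of $E$ and a fixed Frobenius-orthonormal basis of $H^n$. All its elements satisfy $\nu(F)\le1$. We show that $X$ is recovered whenever every $F\in\mathcal F$ has a decomposition (13).

Let $X+Z$ be a minimizer of (1) and put $Z_\perp=QZQ$. Then $Z$ is orthogonal to $\mathcal S(\Omega)$. The pinching inequality gives
$$\|X\|_*\ge\|X+Z\|_*\ge\|X\|_*+\operatorname{tr}(EZ)+\|Z_\perp\|_* .$$
If $X$ is positive semidefinite, then also $\|X+Z\|_*\le\operatorname{tr}X=\operatorname{tr}(X+Z)$. This forces $X+Z\succeq0$ and hence $Z_\perp\succeq0$. In both cases of Lemma 7, the matrix $A_0$ belonging to $E$ therefore satisfies $-\operatorname{tr}(A_0Z)\le\alpha\|Z_\perp\|_*$. Decomposition (13) for $E$ now gives
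$$\|Z_\perp\|_*\le-\operatorname{tr}(EZ)\le(\alpha+\delta^2)\|Z_\perp\|_*+\gamma\|Z\|_2 .$$
Thus $\|Z_\perp\|_*\le\gamma\delta^{-2}\|Z\|_2$. For each of the $n^2$ basis elements $F$, decomposition (13) then gives
$$|\operatorname{tr}(FZ)|\le\frac3\delta\|Z_\perp\|_*+\gamma\|Z\|_2\le\frac{4\gamma}{\delta^3}\|Z\|_2=\frac{\|Z\|_2}{2n}.$$
Summing the squares yields $\|Z\|_2\le\|Z\|_2/2$, so $Z=0$.

*Proof of Theorem 3.* It suffices to treat rank exactly $r$, since smaller ranks allow more missing bases. We have $c_\delta\sqrt{n/r}\le\varepsilon/\theta$. By the deterministic part of Lemma 8, every round succeeds with the same set $\Omega$. ∎

*Proof of Theorem 2.* Suppose that $R\ge2J$ independent batches are available, and use one per round. For a fixed $F\in\mathcal F$, each round succeeds with probability at least $3/4$, conditionally on the earlier ones. By Hoeffding's inequality, fewer than $J$ rounds succeed with probability at most $e^{-R/8}$. Take $R=\lceil C_1(\log n+\omega)\rceil$ with a large absolute constant $C_1$. A union bound shows that all the required decompositions exist, except with probability at most
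$$(n^2+1)e^{-R/8}\le e^{-\omega}/2.$$

To obtain the batches, extend the sample of bases to an infinite independent sequence. Cut off $R$ consecutive segments whose lengths are independent Poisson variables of mean
$$\lambda=(n+1)\log\frac1{1-\kappa}\le2\kappa(n+1).$$
The segments are independent, and each contains every basis independently with probability $\kappa$. Hence they are independent batches.

Their total length is Poisson with mean $R\lambda$. By (2), this mean is at most $L/4$ once $C_\delta$ is large. The total length then exceeds $L$ with probability at most
$$e^{(e-1)L/4-L}\le e^{-L/2}\le e^{-\omega}/2.$$
Outside this event, all batches lie within the actual sample.

For individually sampled vectors, the same argument applies with $\lambda$ and $L$ both multiplied by $n$. ∎

### E. Proof of Theorem 4

(a) Take distinct $b_1,b_2\in B_1$ and put
$$x=\sqrt\mu\,b_1+\sqrt{1-\mu}\,b_2,\qquad x'=\sqrt{1-\mu}\,b_1+\sqrt\mu\,b_2 .$$
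Their squared overlaps with vectors outside $B_1$ are at most $2/n\le1/2$, so both projectors have overlap $\mu$. The difference
$$xx^*-x'x'^*=(2\mu-1)(b_1b_1^*-b_2b_2^*)$$
is nonzero, traceless and diagonal in $B_1$. By (3), no other basis detects it.

(b) The example is a finite field version of the Dirac comb [15]. Stabilizer projectors were also used for the converse bounds in [2].

We first recall the standard complete set [7], [8]. Let $\mathbb F=\mathbb F_n$, let $\chi$ be its canonical additive character, and define unitaries on $\mathbb C^{\mathbb F}$ by
$$D_{(a,c)}e_z=\chi(cz)\,e_{z+a},\qquad(a,c)\in\mathbb F^2 .$$
They are orthogonal in the trace inner product, and $D_vD_w$ is a unimodular multiple of $D_{v+w}$. The operators $D_{(a,c)}$ and $D_{(a',c')}$ commute exactly when $\chi(ac'-a'c)=1$. For each of the $n+1$ lines $\ell$ through the origin of $\mathbb F^2$, let $B_\ell$ be the joint eigenbasis of $\{D_v:v\in\ell\}$. These bases form the standard complete set. By (3), $\langle b,D_vb\rangle=0$ whenever $b\in B_\ell$ and $v\notin\ell$.

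Since $d\ge2$, there is a nonzero $\xi\in\mathbb F$ with $\operatorname{Tr}_{\mathbb F/\mathbb F_q}(\xi)=0$. Put
$$\mathcal V=\{(y,\xi z):y,z\in\mathbb F_q\}.$$
The character $\chi$ is trivial on $\xi\mathbb F_q$. The operators $D_v$, $v\in\mathcal V$, therefore span a commutative $*$-algebra of dimension $q^2$, which has $q^2$ mutually orthogonal minimal projectors.

Let $\Pi$ be one of them. Then $D_v\Pi=\zeta_v\Pi$ with $|\zeta_v|=1$, and expansion in the $D_v$ gives
$$\Pi=\frac{\operatorname{tr}\Pi}{n}\sum_{v\in\mathcal V}\overline{\zeta_v}\,D_v.$$
The identity $\operatorname{tr}\Pi^2=\operatorname{tr}\Pi$ shows that $\operatorname{tr}\Pi=n/q^2=r$. Consequently
$$\Pi(b)=q^{-2}\sum_{v\in\mathcal V\cap\ell}\overline{\zeta_v}\,\langle b,D_vb\rangle\qquad(b\in B_\ell).$$

The $q+1$ lines with slope in $\xi\mathbb F_q\cup\{\infty\}$ meet $\mathcal V$ in $q$ points each. All other lines meet it only in the origin. Thus $\mu(\Pi)\le1/q$, and outside those $q+1=\sqrt{n/r}+1$ bases we have $\Pi(b)=q^{-2}$, regardless of the choice of $\Pi$. Any two of the minimal projectors therefore have the required properties.

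Finally, $(q+1)/(n+1)$ is at most $1/2$ and at most $5/(4\sqrt{rn})$. Hence $L$ random bases miss all $q+1$ exceptional ones with probability
$$\Big(1-\frac{q+1}{n+1}\Big)^{L}\ge\exp\Big(-\frac{3L}{\sqrt{rn}}\Big).\qquad\blacksquare$$

## REFERENCES

[1] B. Recht, M. Fazel, and P. A. Parrilo, "Guaranteed minimum-rank solutions of linear matrix equations via nuclear norm minimization," *SIAM Rev.*, vol. 52, 2010.

[2] D. Gross, "Recovering low-rank matrices from few coefficients in any basis," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[3] R. Kueng, "Low rank matrix recovery from few orthonormal basis measurements," in *Proc. Int. Conf. Sampling Theory and Applications (SampTA)*, 2015.

[4] D. Gross, F. Krahmer, and R. Kueng, "A partial derandomization of PhaseLift using spherical designs," *J. Fourier Anal. Appl.*, vol. 21, 2015, arXiv:1310.2267.

[5] R. Kueng, H. Rauhut, and U. Terstiege, "Low rank matrix recovery from rank one measurements," *Appl. Comput. Harmon. Anal.*, vol. 42, 2017.

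[6] T. Gilles, "Stable low-rank matrix recovery from 3-designs," preprint arXiv:2512.11642, 2025.

[7] W. K. Wootters and B. D. Fields, "Optimal state-determination by mutually unbiased measurements," *Ann. Phys.*, vol. 191, 1989.

[8] S. Bandyopadhyay, P. O. Boykin, V. Roychowdhury, and F. Vatan, "A new proof for the existence of mutually unbiased bases," *Algorithmica*, vol. 34, 2002.

[9] A. Klappenecker and M. Rötteler, "Mutually unbiased bases are complex projective 2-designs," in *Proc. IEEE Int. Symp. Information Theory*, 2005.

[10] F. G. S. L. Brandão, R. Kueng, and D. Stilck França, "Fast and robust quantum state tomography from few basis measurements," arXiv:2009.08216, 2020.

[11] E. J. Candès and B. Recht, "Exact matrix completion via convex optimization," *Found. Comput. Math.*, vol. 9, 2009.

[12] J. Saunderson, V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky, "Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting," *SIAM J. Matrix Anal. Appl.*, vol. 33, 2012, arXiv:1204.1220.

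[13] Y. Lyubarskii and R. Vershynin, "Uncertainty principles and vector quantization," *IEEE Trans. Inf. Theory*, vol. 56, 2010.

[14] P.-O. Löwdin, "On the non-orthogonality problem connected with the use of atomic wave functions in the theory of molecules and crystals," *J. Chem. Phys.*, vol. 18, 1950.

[15] D. L. Donoho and P. B. Stark, "Uncertainty principles and signal recovery," *SIAM J. Appl. Math.*, vol. 49, 1989.
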